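\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pto}{\xrightarrow{p}}

\title{An Elementary Proof of Multiple Robustness for Difference-in-Differences Estimation of Causal Effect Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Difference-in-differences (DiD) designs are often applied to policies whose intensity varies across treated units. Hettinger, Lee and Mitra estimate the resulting effect curve from four nuisance models, and their main theorem gives consistency when one model in each of two pairs is correct. Their argument imports a theorem of Kennedy, Ma, McHugh and Small that rests on empirical process theory. We give a short, self-contained proof that uses only the inequalities of Markov and Chebyshev and the law of large numbers. The estimator is unchanged and the sample is not split. With nuisance convergence understood uniformly, as in the imported theorem, the entropy condition is unnecessary, the bandwidth condition $nh^3\to\infty$ weakens to $nh\to\infty$, and the curve need only be continuous. We also spell out the convergence and integrability conditions that the original statement leaves implicit, and show by example that it fails without such conditions.
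\end{abstract}

\section{Introduction}
\label{sec:intro}

A policy seldom reaches everyone it covers with the same force. A city beverage tax, for instance, is easier to avoid near the city line than downtown. An evaluator may therefore want a whole curve, giving the average effect on the treated units had each of them received the same exposure.

Difference-in-differences (DiD) studies of such a curve face confounding both in who is treated and in how strongly. The first kind was addressed for binary treatments by \citet{Abadie} and \citet{SZ}, and \citet{CGS} examined the stronger parallel trends conditions that a continuous exposure calls for. \citet{HLM}, henceforth HLM, adjust for both kinds by combining a doubly robust DiD estimator with the pseudo-outcome regression of \citet{KMMS}. Their Theorem 3 states that the combination is consistent if one model is correct for each kind of confounding.

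The difficult part of that theorem is the kernel regression. Its responses are dependent, since each contains functions fitted to the whole sample and averages over all treated units. HLM settle this part by citing Theorem 2 of \citet{KMMS}, whose proof combines local linear regression theory with stochastic equicontinuity lemmas for bandwidth-dependent processes. Later analyses of related estimators use entropy conditions and U-statistic methods \citep{TW,CC}, or split the sample and so change the estimator \citep{BK,Kennedy,WC}. These works seek rates and limit laws, which demand more than consistency does.

In this work, we prove HLM's theorem directly. Several ingredients are inherited. The identification formula is HLM's, and the two double robustness identities are those of \citet{KMMS} and \citet{SZ}. Comparison with a regression on limiting pseudo-outcomes is discussed by \citet{RvdL} and \citet[Section 3.2]{KMMS}, and studying a smoother through its weights is classical \citep{Stone,Tsybakov}. What we add is an elementary way to make the comparison. We replace the fitted functions by their limits \emph{before} replacing sample averages by population averages, and we examine those averages at one observed exposure at a time. No uniform law of large numbers is then needed. We know of no earlier proof for the unsplit estimator that avoids empirical process theory.

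Section~\ref{s:methods} gives the setting, the estimator and the results, and Section~\ref{s:discuss} discusses their scope. Appendices A and B contain the entire proof of multiple robustness. Appendices C and D are complements on which that proof does not depend.

\section{Methods}
\label{s:methods}

\subsection{Setting}

We observe $n$ independent copies of $O=(X,A,D,Y_0,Y_1)$. Here $X$ holds baseline covariates, $A\in\{0,1\}$ indicates treatment, and $Y_0,Y_1$ are the outcomes before and after the intervention. A treated unit has a continuous exposure $D$ with compact support $\mathbb D\subset\mathbb R$. Write $Y_t^{(0,\emptyset)}$ for the untreated potential outcome and $Y_1^{(1,d)}$ for the potential outcome under exposure $d$, all with finite means. The target is
\[
\Psi(\delta)=E[Y_1^{(1,\delta)}-Y_1^{(0,\emptyset)}\mid A=1]
\]
at a fixed interior point $\delta$ of $\mathbb D$.

Put $\Delta=Y_1-Y_0$, $p=P(A=1)$ and $N=\sum_i A_i$. The four nuisance functions are the conditional density $\pi_D(d,x)$ of $D$ given $A=1,X=x$, and
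\begin{gather*}
\mu_1(d,x)=E[\Delta\mid A=1,D=d,X=x],\\
\pi_A(x)=P(A=1\mid X=x),\qquad \mu_0(x)=E[\Delta\mid A=0,X=x].
\end{gather*}
Let $w=\pi_A/(1-\pi_A)$, and let $Q$ be the law of $X$ given $A=1$. For a function $v(d,x)$, define
\[
Qv(d)=\int v(d,x)\,dQ(x),\qquad Q_nv(d)=\frac1N\sum_{j:A_j=1}v(d,X_j).
\]
The exposure density among the treated is $f=Q\pi_D$. We fix one version of all conditional laws, in which $X$ given $A=1,D=d$ has law $\pi_D(d,x)\,dQ(x)/f(d)$.

\subsection{Identification}

The following conditions collect what we use from HLM's Assumptions 1--6.

\begin{assumption}[Observed Outcomes]\label{a:obs}
$Y_0=Y_0^{(0,\emptyset)}$. Also, $Y_1=Y_1^{(1,D)}$ if $A=1$, and $Y_1=Y_1^{(0,\emptyset)}$ if $A=0$.
\end{assumption}

\begin{assumption}[Positivity]\label{a:pos}
For some $\epsilon>0$, we have $\epsilon\le\pi_A(x)<1$ and $\pi_D(d,x)\ge\epsilon$ for all $x$ and all $d\in\mathbb D$.
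\end{assumption}

\begin{assumption}[Conditional Parallel Trends]\label{a:pt}
For all $d\in\mathbb D$,
\begin{align*}
\text{(i)}\quad& E[Y_1^{(0,\emptyset)}-Y_0^{(0,\emptyset)}\mid A=1,X]=E[Y_1^{(0,\emptyset)}-Y_0^{(0,\emptyset)}\mid A=0,X],\\
\text{(ii)}\quad& E[Y_1^{(1,d)}-Y_0^{(0,\emptyset)}\mid A=1,X]=E[Y_1^{(1,d)}-Y_0^{(0,\emptyset)}\mid A=1,D=d,X].
\end{align*}
\end{assumption}

\begin{theorem}[Identifiability; HLM]\label{t:id}
Under Assumptions~\ref{a:obs}--\ref{a:pt}, $\Psi(d)=\theta(d)-\theta_0$, where $\theta=Q\mu_1$ and $\theta_0=\int\mu_0\,dQ$.
\end{theorem}

Appendix A repeats the short argument for completeness.

\subsection{Multiply-Robust Estimator}

Let $\hat\pi_D,\hat\mu_1,\hat\pi_A,\hat\mu_0$ be estimates, which may depend on the whole sample, and let $\hat w=\hat\pi_A/(1-\hat\pi_A)$. Define
\begin{align}
\hat\xi&=Q_n\hat\mu_1(D)+Q_n\hat\pi_D(D)\,\frac{\Delta-\hat\mu_1(D,X)}{\hat\pi_D(D,X)},\label{e:xi}\\
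\hat\tau&=\frac1p\Big[A\hat\mu_0(X)+(1-A)\hat w(X)\{\Delta-\hat\mu_0(X)\}\Big].\label{e:tau}
\end{align}
Given a kernel $K$ and a deterministic bandwidth $h=h_n$, put $U_i=(D_i-\delta)/h$. Let $\hat\theta(\delta)$ be the intercept in the least squares regression of $\hat\xi_i$ on $U_i$ among treated units, with weights $K(U_i)$, defined arbitrarily if the fit is not unique. HLM's estimator is
\[
\hat\Psi(\delta)=\hat\theta(\delta)-\hat\theta_0,\qquad \hat\theta_0=\frac1n\sum_{i=1}^n\hat\tau_i .
\]
Using $N/n$ for $p$ in \eqref{e:tau} multiplies $\hat\theta_0$ by a factor tending to one and does not affect consistency.

The statement of HLM's theorem names no mode of convergence for the nuisance estimates and no moment condition. Their proof takes the estimates to have fixed limits $\bar\pi_D,\bar\mu_1,\bar\pi_A,\bar\mu_0$, applies the law of large numbers to the limit of \eqref{e:tau}, and invokes a theorem that assumes convergence in the supremum norm. We make these conventions explicit. Let $\bar w=\bar\pi_A/(1-\bar\pi_A)$, fix a neighborhood $I\subset\mathbb D$ of $\delta$, and let $\|\cdot\|_\infty$ be the supremum over all $x$ and all $d\in I$.

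\begin{assumption}[Mode of Convergence]\label{a:conv}
\[
\eta_n:=\|\hat\pi_D-\bar\pi_D\|_\infty+\|\hat\mu_1-\bar\mu_1\|_\infty+\Big\|\frac{\hat w-\bar w}{1+\bar w}\Big\|_\infty+\|\hat\mu_0-\bar\mu_0\|_\infty\pto0 .
\]
\end{assumption}

\begin{assumption}[Integrability]\label{a:int}
(i) The laws of $\Delta$ given $A=1,D=d$, for $d\in I$, are uniformly integrable. (ii) The variables $\Delta$, $\bar\mu_0(X)$ and $(1-A)\bar w(X)\{1+|\Delta-\bar\mu_0(X)|\}$ are integrable.
\end{assumption}

When $\bar\pi_A$ is bounded away from one, the condition on $\hat w$ is equivalent to $\|\hat\pi_A-\bar\pi_A\|_\infty\pto0$, and the last integrability requirement follows from the two before it. Assumption~\ref{a:int}(i) is weaker than a locally bounded conditional second moment, the usual condition behind the $(Nh)^{-1/2}$ term in HLM's proof. Conventions of this kind cannot be avoided. Appendix C shows that the printed statement fails if convergence is only pointwise or in $L_2(P)$, if the estimated odds are uncontrolled, or if only unconditional moments are assumed.

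\begin{theorem}[Multiple Robustness]\label{t:main}
Let Assumptions~\ref{a:obs}--\ref{a:int} hold, together with the following:
\begin{itemize}
\item[(a)] $\bar\pi_D=\pi_D$ or $\bar\mu_1=\mu_1$.
\item[(b)] $\bar\pi_A=\pi_A$ or $\bar\mu_0=\mu_0$.
\item[(c)] $\hat\pi_D$, $1/\hat\pi_D$, $\hat\mu_1$ and their limits are bounded by a fixed constant.
\item[(d)] $h\to0$ and $nh\to\infty$.
\item[(e)] $K$ is a bounded symmetric probability density that vanishes outside $[-1,1]$.
\item[(f)] $\Psi$ and $f$ are continuous at $\delta$.
\end{itemize}
Then $\hat\Psi(\delta)\pto\Psi(\delta)$.
\end{theorem}

Appendix B contains the proof. Since $N/n\to p>0$, each of (a)--(f) follows from the condition with the same letter in HLM's Theorem 3. We do not use their finite entropy integrals, their condition $Nh^3\to\infty$, the two derivatives of $\Psi$, or the continuous conditional density of the limiting pseudo-outcome.

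The reason that entropy plays no role is visible in the inequality
\begin{equation}\label{e:key}
|Q_n\hat v(D_i)-Q\bar v(D_i)|\le\|\hat v-\bar v\|_\infty+|(Q_n-Q)\bar v(D_i)|,\qquad D_i\in I,
\end{equation}
where $v$ is $\mu_1$ or $\pi_D$. It holds however $\hat v$ was fitted. Given $O_i$, its last term is the error of an ordinary sample mean of one fixed bounded function. Passing through $Q\hat v$ would instead produce $(Q_n-Q)\hat v$, an empirical process evaluated at a random function.

\subsection{Convergence Rates}

HLM's appendix also quotes a rate for $\hat\theta(\delta)$ from \citet{KMMS}. The rate is not part of the multiple robustness theorem, but our decomposition recovers it with the help of one textbook maximal inequality. Here the entropy condition takes the place of uniform convergence, so the result also serves a reader who prefers to interpret (a) in mean square. Let $r_n,s_n$ be sequences such that
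\[
\sup_{|d-\delta|\le h}\|(\hat\pi_D-\pi_D)(d,\cdot)\|_{L_2(Q)}=O_p(r_n),\qquad
\sup_{|d-\delta|\le h}\|(\hat\mu_1-\mu_1)(d,\cdot)\|_{L_2(Q)}=O_p(s_n).
\]

\begin{theorem}[Product Rate]\label{t:rate}
Let Assumptions~\ref{a:obs}--\ref{a:pt} and conditions (d)--(f) hold. Suppose that, on $I$, $\Psi$ is twice continuously differentiable and $E[\Delta^2\mid A=1,D=d]$ is bounded. Suppose also that $\hat\pi_D$ and $\hat\mu_1$ lie in fixed, uniformly bounded, pointwise measurable classes with finite uniform entropy integrals, and that $1/\hat\pi_D$ is uniformly bounded. Then
\[
\hat\theta(\delta)-\theta(\delta)=O_p\{(nh)^{-1/2}+h^2+r_ns_n\}.
\]
\end{theorem}

Appendix D proves this and treats $\hat\theta_0$ under mean-square convergence as well.

\section{Discussion}
\label{s:discuss}

We have shown that multiple robustness of the DiD effect curve estimator follows from two conditional mean identities and elementary moment bounds. The proof uses only three facts about the local linear weights. They depend on the exposures alone, they sum to one, and with probability tending to one they are $O(1/(Nh))$ inside the kernel window and zero outside it. Theorem~\ref{t:main} therefore holds for any linear smoother with these properties.

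The elementary argument is first order in the nuisance error $\eta_n$. This suffices for consistency, but it does not yield the product rate, for which Theorem~\ref{t:rate} returns to an entropy bound. We have not considered data-driven bandwidths or the coverage of confidence intervals.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section*{Appendix A: Proof of Theorem 1}

By Assumptions~\ref{a:obs} and~\ref{a:pos}, the right-hand sides in Assumption~\ref{a:pt}(i) and (ii) are $\mu_0(X)$ and $\mu_1(d,X)$. Subtracting (i) from (ii) gives
\[
E[Y_1^{(1,d)}-Y_1^{(0,\emptyset)}\mid A=1,X]=\mu_1(d,X)-\mu_0(X).
\]
Now integrate with respect to $Q$. \qed

\section*{Appendix B: Proof of Theorem 2}

By Theorem~\ref{t:id}, it suffices to show that $\hat\theta(\delta)\pto\theta(\delta)$ and $\hat\theta_0\pto\theta_0$. We write $C$ for constants free of $n$, and take $n$ large enough that $[\delta-h,\delta+h]\subset I$.

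In Steps 1--3, expectations are conditional on $A_1,A_2,\ldots$, and sums run over the $N$ treated units. These units are then independent draws from the law of $O$ given $A=1$, and $Nh\to\infty$ almost surely. The resulting $o_p$ and $O_p$ bounds hold unconditionally by dominated convergence.

\paragraph{Step 1: The weights.}
Let $S_k=(Nh)^{-1}\sum_iU_i^kK(U_i)$ for $k=0,1,2$. Solving the normal equations gives
\[
\hat\theta(\delta)=\sum_iW_i\hat\xi_i,\qquad
W_i=\frac{K(U_i)}{Nh}\,\frac{S_2-S_1U_i}{S_0S_2-S_1^2},\qquad \sum_iW_i=1,
\]
whenever the denominator is nonzero. By (f), $P(|U_i|\le1)\le Ch$. Thus $S_k$ has variance at most $C/(Nh)$, and its mean is $\int u^kK(u)f(\delta+hu)\,du$. Chebyshev's inequality gives
\[
(S_0,S_1,S_2)\pto f(\delta)\Big(1,\ 0,\ \int u^2K(u)\,du\Big),
\]
where $f(\delta)\ge\epsilon$. So, on an event determined by the exposures whose probability tends to one,
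\begin{equation}\label{e:W}
|W_i|\le\frac{C}{Nh}\,\ind\{|U_i|\le1\}\quad\text{for all }i.
\end{equation}
Set all $W_i$ to zero off this event. Then
\begin{equation}\label{e:sums}
E\sum_i|W_i|\le C,\qquad E\sum_iW_i^2\le\frac C{Nh}.
\end{equation}

For a fixed pair $g=(\pi,\mu)$ with $\pi$, $1/\pi$ and $\mu$ bounded, define
\[
\xi_g=Q\mu(D)+Q\pi(D)\,\frac{\Delta-\mu(D,X)}{\pi(D,X)},
\]
and write $\bar\xi$ for $\xi_g$ at $g=(\bar\pi_D,\bar\mu_1)$. On the event above,
\begin{equation}\label{e:dec}
\hat\theta(\delta)-\theta(\delta)=\sum_iW_i\{\theta(D_i)-\theta(\delta)\}+\sum_iW_i\{\bar\xi_i-\theta(D_i)\}+\sum_iW_i(\hat\xi_i-\bar\xi_i).
\end{equation}
The first sum has mean absolute value at most $C\sup_{|d-\delta|\le h}|\theta(d)-\theta(\delta)|$. This tends to zero because $\theta=\Psi+\theta_0$ is continuous at $\delta$.

\paragraph{Step 2: The second sum.}
Given $D=d$, the covariates have law $\pi_D(d,x)\,dQ(x)/f(d)$. Since $\theta=Q\mu+Q(\mu_1-\mu)$,
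\begin{equation}\label{e:dr}
E[\xi_g\mid D=d]-\theta(d)=\int(\mu_1-\mu)(d,x)\left\{\frac{\pi_D(d,x)\,Q\pi(d)}{\pi(d,x)\,f(d)}-1\right\}dQ(x).
\end{equation}
For $g=(\bar\pi_D,\bar\mu_1)$, one factor of the integrand vanishes by (a). Hence, given the exposures, the $\bar\xi_i$ are independent with means $\theta(D_i)$.

As $|\bar\xi|\le C(1+|\Delta|)$, Assumption~\ref{a:int}(i) gives
\[
\rho(T):=\sup_{d\in I}E\big[|\bar\xi|\,\ind\{|\bar\xi|>T\}\mid D=d\big]\to0\quad\text{as }T\to\infty.
\]
Split $\bar\xi_i$ into $\bar\xi_i\ind\{|\bar\xi_i|\le T\}$ and the remainder, and center each part given $D_i$. The first parts are conditionally independent with variances at most $T^2$. The centered remainders have conditional absolute means at most $2\rho(T)$ whenever $W_i\ne0$. By \eqref{e:sums},
\[
E\Big|\sum_iW_i\{\bar\xi_i-\theta(D_i)\}\Big|
\le T\Big(E\sum_iW_i^2\Big)^{1/2}+2\rho(T)\,E\sum_i|W_i|
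\le\frac{CT}{\sqrt{Nh}}+C\rho(T).
\]
Taking $T=(Nh)^{1/4}$ shows that the second sum is $o_p(1)$.

\paragraph{Step 3: The third sum.}
On the range allowed by (c), the map $(a_1,a_2,a_3,a_4)\mapsto a_1+a_2(\Delta-a_3)/a_4$ is Lipschitz with constant $C(1+|\Delta|)$. Together with the triangle inequality \eqref{e:key}, this gives, for $D_i\in I$,
\[
|\hat\xi_i-\bar\xi_i|\le C(1+|\Delta_i|)(\eta_n+e_i),\qquad
e_i=|(Q_n-Q)\bar\mu_1(D_i)|+|(Q_n-Q)\bar\pi_D(D_i)|.
\]
Given $O_i$, each of the two averages in $e_i$ consists of $N-1$ independent, bounded, centered terms and one further bounded term. Therefore $E[e_i\mid O_i]\le C/\sqrt N$.

Let $V_i=(Nh)^{-1}(1+|\Delta_i|)\ind\{|U_i|\le1\}$. Assumption~\ref{a:int}(i) bounds $E[|\Delta|\mid D=d]$ on $I$, so $E\sum_iV_i\le C$. Since $V_i$ is a function of $O_i$, also $E\sum_iV_ie_i\le C/\sqrt N$. By \eqref{e:W} and Markov's inequality,
\[
\Big|\sum_iW_i(\hat\xi_i-\bar\xi_i)\Big|\le C\eta_n\sum_iV_i+C\sum_iV_ie_i=\eta_n\,O_p(1)+O_p(N^{-1/2})=o_p(1).
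\]
All three sums in \eqref{e:dec} are $o_p(1)$, so $\hat\theta(\delta)\pto\theta(\delta)$.

\paragraph{Step 4: The control component.}
Expectations are now unconditional. Let $\bar\tau$ be \eqref{e:tau} with $\bar w,\bar\mu_0$ in place of $\hat w,\hat\mu_0$. Then
\begin{equation}\label{e:ctrl}
p(\hat\tau-\bar\tau)=\{A-(1-A)\hat w\}(\hat\mu_0-\bar\mu_0)+(1-A)(\hat w-\bar w)(\Delta-\bar\mu_0).
\end{equation}
When $\eta_n\le1$, the right-hand side is at most $\eta_n\{1+(1-A)(1+\bar w)(2+|\Delta-\bar\mu_0|)\}$ in absolute value. Both $\bar\tau$ and the variable in braces are integrable by Assumption~\ref{a:int}(ii). The law of large numbers thus gives $\hat\theta_0\pto E\bar\tau$. Finally, $p\theta_0=E[\pi_A\mu_0]$, so conditioning on $X$ and using (b),
\[
p(E\bar\tau-\theta_0)=E\big[(1-\pi_A)(\bar w-w)(\mu_0-\bar\mu_0)\big]=0.
\]
This completes the proof. \qed

\section*{Appendix C: The Role of Assumptions 4 and 5}

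Each example below modifies the following model. Let $X$ be uniform on $(-1,1)$, $\pi_A=1/2$, and $\pi_D=1/2$ on $\mathbb D=[-1,1]$. Let $Y_0=0$ and $Y_1^{(0,\emptyset)}=Y_1^{(1,d)}=G$, where $G$ is standard normal and independent of $(X,A,D)$. Take $\delta=0$, $h=n^{-1/4}$ and the Epanechnikov kernel. Each nuisance estimate equals the truth unless stated otherwise. In all three examples $\Psi\equiv0$, and HLM's Assumptions 1--6 and conditions (a)--(f) hold, with convergence in the sense indicated.

\paragraph{Pointwise or $L_2(P)$ convergence is not enough.}
Let $\hat\mu_0$ be the indicator of the finite set $\{X_i:A_i=1\}$. Its $L_2(P)$ distance from $\mu_0=0$ is zero, and it vanishes almost surely at each fixed $x$. Yet $\hat\tau_i=2\{A_i+(1-A_i)G_i\}$ almost surely, so $\hat\theta_0\pto1$. Steps 1--3 give $\hat\theta(0)\pto0$, and hence $\hat\Psi(0)\pto-1$.

\paragraph{The odds must be controlled.}
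Let $\pi_A(x)=(3+x)/4$. Set $\hat\pi_A(x)=1-e^{-n}$ for $x>1-n^{-1/4}$, and $\hat\pi_A=\pi_A$ elsewhere, so that $\hat\pi_A\to\pi_A$ uniformly. The number of controls with $X_i>1-n^{-1/4}$ is binomial with mean $\sqrt n/16$, so it is positive with probability tending to one. In that case, given all $(X_i,A_i)$, the variable $\hat\theta_0$ is centered normal with standard deviation at least $(e^n-1)/(np)$. Since again $\hat\theta(0)\pto0$, we get $|\hat\Psi(0)|\pto\infty$.

\paragraph{Unconditional moments are not enough.}
Let $L(d)=\log(e/|d|)$ and $\sigma(x)=\operatorname{sign}(x)$. Set $Y_1^{(1,d)}=\mu_1(d,X)+G$, where $\mu_1(0,x)=0$ and
\[
\mu_1(d,x)=L(d)^2\sigma(x)\,\ind\{|x|\le1/L(d)\},\qquad d\ne0.
\]
All moments of $\Delta$ are finite, and $\theta\equiv0$ by symmetry. Take
\[
\hat\mu_1=0,\qquad \hat\pi_D(d,x)=\tfrac12\{1-t_n\sigma(x)c(d)\},\qquad t_n=\frac1{2L(h)},
\]
where $c(d)=1$ for $|d|\le1/2$ and $c(d)=-1$ otherwise. These conditional densities lie in a linear one-parameter family with values in $[1/4,3/4]$, which has a finite uniform entropy integral, and they converge uniformly to $\pi_D$. The limiting pseudo-outcome is $\Delta$. Its density given $D=d$ is a mixture of unit-variance normal densities, with weight $1/L(d)$ away from the standard one. It is therefore continuous in $d$, including at zero.

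For $|D_i|\le h\le1/2$, formula \eqref{e:xi} becomes
\[
\hat\xi_i=\frac{1-t_nQ_n\sigma}{1-t_n^2}\,Z_i,\qquad Z_i=\Delta_i\{1+t_n\sigma(X_i)\},
\]
and the common factor tends to one. Here $E[Z_i\mid D_i]=t_nL(D_i)\ge1/2$ and $E[Z_i^2\mid D_i]\le CL(D_i)^3$. By \eqref{e:W}, the sum $\sum_iW_i(Z_i-E[Z_i\mid D_i])$ has second moment $O\{L(h)^3/(Nh)\}$, which tends to zero. With probability tending to one, $|S_1|<S_2$, so the weights are nonnegative and sum to one. Since $\hat\theta_0\pto0$, we conclude that $\hat\Psi(0)\ge1/2-o_p(1)$.

\section*{Appendix D: Proof of Theorem 3}

We use the following form of Theorem 2.14.1 of \citet{vdVW}. A class is pointwise measurable if each member is a pointwise limit of a sequence from a fixed countable subclass. For such a class $\mathcal F$ with measurable envelope $F$, and independent, identically distributed $Z_1,\ldots,Z_N$,
\begin{equation}\label{e:max}
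E\sup_{\phi\in\mathcal F}\Big|\frac1N\sum_i\phi(Z_i)-E\phi(Z_1)\Big|\le CJ\sqrt{\frac{EF(Z_1)^2}{N}},
\end{equation}
where $C$ is universal and
\[
J=\int_0^1\sup_R\sqrt{1+\log\mathcal N\big(t\|F\|_{L_2(R)},\mathcal F,L_2(R)\big)}\,dt
\]
is the uniform entropy integral. Here $\mathcal N$ is the covering number, and $R$ ranges over finitely supported probability measures with $\|F\|_{L_2(R)}>0$. For a constant envelope, a finite $J$ stays finite if all probability measures are allowed. Indeed, by the law of large numbers, finitely many functions at mutual $L_2(R)$ distances greater than $t$ have the same property under some empirical measure drawn from $R$.

Keep the conventions and weights of Steps 1--3 of Appendix B. Let $\mathcal G$ be the class of pairs $g=(\pi,\mu)$ from the two given classes, and put $\hat g=(\hat\pi_D,\hat\mu_1)$. Replacing each $\pi$ by $\max(\pi,c_0)$, where $c_0>0$ is a lower bound for $\hat\pi_D$, we may assume that $1/\pi$ is bounded over $\mathcal G$. Use \eqref{e:dec} with $\xi_{\hat g}(O_i)$ in place of $\bar\xi_i$. Since $\sum_iW_iU_i=0$, Taylor's theorem and \eqref{e:sums} show that the first sum is $O_p(h^2)$.

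The second sum is a linear combination, with $O_p(1)$ coefficients, of the sample means of
\[
\phi_g=h^{-1}U^kK(U)\{\xi_g-\theta(D)\},\qquad k=0,1,
\]
evaluated at $g=\hat g$. For each $k$, the class $\{\phi_g\}$ is pointwise measurable by dominated convergence. For large enough $C$, it has envelope $F=Ch^{-1}(1+|\Delta|)\ind\{|U|\le1\}$, with $EF^2=O(1/h)$. The Lipschitz bound of Step 3 and Jensen's inequality give
\[
|\phi_g-\phi_{g'}|^2\le\tfrac12F^2\big\{|g-g'|^2(D,X)+Q|g-g'|^2(D)\big\}.
\]
Hence $\|\phi_g-\phi_{g'}\|_{L_2(R)}\le\|F\|_{L_2(R)}\|g-g'\|_{L_2(R')}$. The probability measure $R'$ is obtained by drawing $(D,X)$ from the law proportional to $F^2\,dR$ and then, with probability $1/2$, redrawing $X$ from $Q$. The entropy integral of $\{\phi_g\}$ is therefore bounded uniformly in $n$. By \eqref{e:max}, the sample means differ from $E\phi_g$ by $O_p\{(Nh)^{-1/2}\}$, uniformly in $g$.

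To bound $E\phi_g$, note that $\pi_D\,Q\pi-\pi f=(\pi_D-\pi)\,Q\pi+\pi\,Q(\pi-\pi_D)$. The factor in braces in \eqref{e:dr} thus has $L_2(Q)$ norm at most $C\|(\pi-\pi_D)(d,\cdot)\|_{L_2(Q)}$. By the Cauchy--Schwarz inequality, $E\phi_g$ evaluated at $g=\hat g$ is $O_p(r_ns_n)$.

The third sum is at most $C\sum_iV_ie_i^*$ in absolute value, where $e_i^*=\sup_{g\in\mathcal G}|(Q_n-Q)g(D_i)|$. The sections $x\mapsto g(d,x)$ have entropy integrals bounded uniformly in $d$, as one sees by taking measures concentrated at exposure $d$. Applying \eqref{e:max} to the units $j\ne i$ gives $E[e_i^*\mid O_i]\le C/\sqrt N$. As in Step 3, the third sum is $O_p(N^{-1/2})$. Adding the three bounds proves the theorem. \qed

\medskip
The control component also has a mean-square version. Suppose that (b) holds, that $\Delta$, $\bar\mu_0(X)$ and $(1-A)\bar w(X)$ are square integrable, and that
\[
\frac1n\sum_{i=1}^n\big\{(\hat w-\bar w)^2+(\hat\mu_0-\bar\mu_0)^2\big\}(X_i)\pto0 .
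\]
By the Cauchy--Schwarz inequality, the sample mean of \eqref{e:ctrl} is $o_p(1)$, and the rest of Step 4 gives $\hat\theta_0\pto\theta_0$. Under these conditions and those of Theorem~\ref{t:rate}, $\hat\Psi(\delta)\pto\Psi(\delta)$ whenever $r_ns_n\to0$.

\end{document}
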